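# The subject pool and the information needed for active learning with variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner chooses each new subject after seeing the earlier labels. The standard guarantee for estimation and variable selection from such data is the Lai–Wei condition: the smallest eigenvalue of the information matrix must dominate the logarithm of the largest. This condition ignores which covariate values the subject pool offers. We determine what should replace it, for logistic regression on any bounded pool in any fixed dimension.

For maximum likelihood, the logarithm is replaced by the metric entropy of the directions in the pool, and this is sharp for every pool. A stopping criterion that waits for a fixed amount of information is valid for all selection rules if and only if the pool has finitely many directions. Finally, divergent information alone allows a coefficient to be estimated, or its variable to be selected, if and only if that coefficient is involved in only countably many *rigid* directions of the pool. Otherwise every method fails, even one that knows the selection rule.

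## 1 Introduction

When unlabeled records are plentiful and labels are costly, it is natural to train a classifier on a sequentially chosen part of the data. The analyst must then decide which variables matter and when to stop. Wang, Kwon and Chang (2019) combine these tasks for a logistic model. They select subjects by D-optimality and uncertainty sampling, select variables by shrinking the maximum likelihood estimate (MLE), and stop when a confidence ellipsoid is small enough. Their theory is meant to cover other selection criteria too. Its basic assumption, their Condition (A2), is that the extreme eigenvalues of the information matrix satisfy

$$\nu_{\min}(n)\to\infty,\qquad \log\nu_{\max}(n)=o(\nu_{\min}(n)).\tag{1}$$

Condition (1) is due to Lai and Wei (1982), and Chen, Hu and Ying (1999) extended it to generalized linear models. For non-random designs its first half suffices (Lai, Robbins and Wei, 1979), so the logarithm is a price paid for adaptive selection. Lai and Wei showed by an example that least squares has to pay it. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) give related minimax lower bounds for linear models. The logarithm also sets the amount of forced exploration in recent work on active logistic classification (Lee and Chen, 2026).

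These lower bounds use covariates constructed for the purpose. An active learner, as Wang et al. stress, has to use the subjects it has. The closest result we know that exploits such a restriction is that of Pronzato (2009), who lowers the logarithm to an iterated logarithm when the design space is finite. We ask what adaptive selection costs on an arbitrary given pool. The answers for the MLE, for fixed-level stopping and for the best possible method turn out to be three different geometric conditions, each necessary and sufficient.

Our positive results extend to infinite sets the decomposition of a vector into sign-compatible elementary vectors (Rockafellar, 1969). For finite sets this is related to the boundedness of weighted least squares solutions over all weights (Stewart, 1989). The rule that defeats the MLE steers the design by the noise, as Lai and Wei's example does, but has to do so inside a prescribed set. The rule that defeats all methods produces pairwise singular laws with nearly equal mixtures. This phenomenon is known in abstract form from an example of Blackwell (see Mauldin, Preiss and von Weizsäcker, 1983).

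Section 2 treats the MLE and variable selection based on it. Section 3 treats stopping criteria and arbitrary methods. Examples and a summary follow, and the proofs are in the Appendix.

## 2 Method

### 2.1 Model and selection rules

Let $p\ge2$. The *pool* is the set $\mathcal X\subset\mathbb R^p$ of available covariate values. We assume that it spans $\mathbb R^p$ and that $\|x\|\le M$ on $\mathcal X$. Different subjects may share a covariate value, so a value may be selected repeatedly.

A *selection rule* chooses $x_t\in\mathcal X$ measurably with respect to a $\sigma$-field $\mathcal F_{t-1}$ that contains the earlier observations. The labels $y_t\in\{0,1\}$ satisfy

$$P(y_t=1\mid\mathcal F_{t-1})=\mu(x_t^T\beta),\qquad \mu(z)=\frac{e^z}{1+e^z},\qquad \|\beta\|\le B,$$

where $B>0$ is given. Put

$$V_n=\sum_{t\le n}x_tx_t^T,\qquad S_n(b)=\sum_{t\le n}x_t\{y_t-\mu(x_t^Tb)\},\qquad \mu_*=\mu'(M(B+1)).$$

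The MLE $\tilde\beta_n$ solves $S_n(b)=0$ in $\mathbb R^p$. The Fisher information lies between $\mu_*V_n$ and $V_n/4$, so we take $\nu_{\min}(n)$ and $\nu_{\max}(n)$ to be the extreme eigenvalues of $V_n$.

Let $D$ be the closure of $\{\pm x/\|x\|:x\in\mathcal X,\ x\ne0\}$. The *entropy of the pool*, $H(t)$, is the logarithm of the least number of closed balls of radius $1/t$, centered on the unit sphere, that cover $D$. We always have $H(t)=O(\log t)$, and $H$ is bounded exactly when $D$ is finite.

### 2.2 Variable selection and the maximum likelihood estimate

**Theorem 1.** *There is a constant $C_0=C_0(p,M,B)$ with the following property. For every pool, rule and $\beta$, every $d\in(0,1]$ and every $\alpha\in(0,1)$, with probability at least $1-\alpha$ the MLE exists and satisfies $\|\tilde\beta_n-\beta\|\le d$ at all times $n$ for which*

$$d^2\nu_{\min}(n)\ge C_0\{1+H(\nu_{\max}(n))+\log(1/\alpha)\}.\tag{2}$$

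No iterated logarithm appears in (2). The next theorem shows that there is no pool for which the entropy can be replaced by anything of smaller order.

**Theorem 2.** *Let $\varphi\ge1$ be nondecreasing, with $\varphi(t^2)=O(\varphi(t))$ as $t\to\infty$. For every pool the following are equivalent.*

*(i) For every rule and every $\beta$, the MLE eventually exists and converges to $\beta$, almost surely on the event $\{\varphi(\nu_{\max}(n))=o(\nu_{\min}(n))\}$.*

*(ii) $H(t)=O(\varphi(t))$.*

A logarithmic $\varphi$ recovers (1). The choice $\varphi\equiv1$ shows that $\nu_{\min}\to\infty$ suffices for the MLE exactly when $D$ is finite. The shrinkage approach to variable selection carries over to the weaker condition.

**Corollary 1.** *Let $L_n=\nu_{\min}(n)/\{1+H(\nu_{\max}(n))+\log\log\nu_{\min}(n)\}$. Almost surely on $\{1+H(\nu_{\max})=o(\nu_{\min})\}$, we have $\|\tilde\beta_n-\beta\|=O(L_n^{-1/2})$, and eventually*

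$$\{j:|\tilde\beta_{nj}|>L_n^{-1/4}\}=\{j:\beta_j\ne0\}.$$

*Proof.* Apply Theorem 1 with $d=2^{-i}$ and error probability $\alpha/(2i^2)$, for all $i\ge1$. At time $n$, take $2^{-i}$ within a factor two of a large multiple of $L_n^{-1/2}$. Then $i=O(\log\nu_{\min}(n))$, so (2) holds. Since $\alpha$ is arbitrary and $L_n\to\infty$, both claims follow. ∎

## 3 Stopping criterion and variable determination under arbitrary subject selection

### 3.1 Stopping at a fixed information level

Sequential fixed-size confidence sets usually stop at a time of the form

$$N_R=\inf\{n:\nu_{\min}(n)\ge R\},$$

with $R$ proportional to $d^{-2}$ (Chow and Robbins, 1965; Lai and Siegmund, 1983). Wang et al. justify a criterion of this type by assuming that the normalized information converges. Without such an assumption, its validity depends on the pool.

**Theorem 3.** *(a) Suppose that $D$ is finite, $d\le1$ and $R=C_0\{1+\log|D|+\log(1/\alpha)\}/d^2$. Under every rule and every $\beta$, the probability that $N_R<\infty$ and the MLE at $N_R$ fails to lie within $d$ of $\beta$ is at most $\alpha$.*

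*(b) Suppose that $D$ is infinite. There is $d>0$ such that, for all $R,\eta>0$, some deterministic rule has bounded $N_R$ and satisfies*

$$\inf_{\hat\beta}\ \sup_{\|\beta\|\le B}P_\beta(\|\hat\beta-\beta\|>d)\ge\tfrac12-\eta .$$

*The infimum is over all estimates based on the first $N_R$ observations.*

### 3.2 Rigid directions and variable selection

Theorems 2 and 3 leave open whether another estimate, with a more flexible stopping criterion, could work with divergent information alone. We settle this for each contrast $q^T\beta$, $q\neq 0$. Taking $q$ to be the $j$th coordinate vector gives the problem of selecting variable $j$. The information about the contrast is

$$I_n(q)=\inf\{h^TV_nh:q^Th=1\},$$

which equals $1/(q^TV_n^{-1}q)$ when $V_n$ is invertible. Its divergence is the classical consistency condition for non-random designs.

**Definition.** A unit vector $h$ is *rigid* for $\mathcal X$ if every $h'$ satisfying

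$$|x^Th'|\le|x^Th|\quad\text{for all }x\in\mathcal X$$

is a multiple of $h$. Let $\mathcal R$ be the set of rigid vectors, and let $\mathcal R_q=\{h\in\mathcal R:q^Th\ne0\}$.

For a finite pool, the rigid vectors are the normals of the hyperplanes spanned by pool points. For an infinite pool they also reflect its accumulation points and the directions from which these are approached. Below, "countable" includes finite.

**Theorem 4.** *(a) Suppose that $\mathcal R_q$ is countable. For every $\alpha\in(0,1)$ there are intervals $\mathcal I_n$, computed without knowledge of the rule, with the following property. Under every rule and every $\beta$, with probability at least $1-\alpha$, all the intervals contain $q^T\beta$, and their lengths tend to zero if $I_n(q)\to\infty$.*

*There are also an estimate of $q^T\beta$ and a test of $q^T\beta=0$, neither depending on the rule, such that almost surely on $\{I_n(q)\to\infty\}$ the estimate converges to $q^T\beta$ and the test is eventually correct.*

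*(b) Suppose that $\mathcal R_q$ is uncountable. There are linearly independent $\beta^0,\beta^1$ with $q^T\beta^0=0\ne q^T\beta^1$ such that, for every $\eta>0$, one can find a deterministic rule and priors $\pi_0,\pi_1$ on $\{\|\beta\|\le B\}$ for which:*

- *$\nu_{\min}(n)\to\infty$ along every sequence of labels;*
- *$\pi_\theta$ is supported on $\{\beta:q^T\beta=q^T\beta^\theta,\ \|\beta-\beta^\theta\|\le\eta\}$ for $\theta=0,1$;*
- *the laws $\int P_\beta\,d\pi_0$ and $\int P_\beta\,d\pi_1$ of the entire infinite data sequence are within $\eta$ in total variation.*

*For $\eta<1$, no estimate of $q^T\beta$ and no test of $q^T\beta=0$ is consistent for all $\beta$ under this rule, even in probability.*

In case (a), one may stop as soon as $\mathcal I_n$ has length at most $2d$. This fixed-width procedure is valid for every selection criterion. Applying the theorem to each coordinate shows that $\nu_{\min}\to\infty$ suffices for recovering all the effective variables if and only if $\mathcal R$ is countable.

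### 3.3 Ranking and area under the ROC curve

Wang et al. control the area under the ROC curve (AUC) through the angle between the estimate and $\beta$. The same dichotomy governs that angle.

**Corollary 2.** *There is an estimate whose angle with $\beta$ tends to zero almost surely on $\{\nu_{\min}\to\infty\}$, for all rules and all $\beta\ne0$, if and only if $\mathcal R$ is countable. Its AUC then converges to that of $\beta$ in every test population in which $x^T\beta$ has no atoms.*

*Proof.* Sufficiency follows from Theorem 4(a). If $\mathcal R$ is uncountable, so is $\mathcal R_q$ for some coordinate vector $q$. For small $\eta$, the two priors of Theorem 4(b) are separated in angle, which gives necessity. For the last claim, two independent test subjects almost surely have different values of $x^T\beta$. The estimate eventually orders them as $\beta$ does, and dominated convergence applies. ∎

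## 4 Examples

Take one covariate and an intercept, so that $\mathcal X=\{1\}\times A$. An affine function is rigid exactly when it has a root in the closure of $A$. The theorems give the following table.

| Covariate values $A$ | For the MLE, $\nu_{\min}$ must dominate | Fixed-level stopping is valid | $\nu_{\min}\to\infty$ suffices for some method |
|---|---|---|---|
| finite | $1$ | yes | yes |
| $\{2^{-k}:k\ge1\}$ | $\log\log\nu_{\max}$ | no | yes |
| $\{1/k:k\ge1\}$ | $\log\nu_{\max}$ | no | yes |
| $\{\sum_k\epsilon_k2^{-2^k}:\epsilon_k\in\{0,1\}\}$ | $\log\log\nu_{\max}$ | no | no |
| an interval | $\log\nu_{\max}$ | no | no |

The third and fourth rows show that entropy and rigidity measure different things. In the third row the MLE needs all of (1), while another estimate needs only its first half.

Countability of the closure is not the criterion in higher dimensions. Let $\mathcal X=\{(1,r_k\cos k,r_k\sin k):k\ge1\}$, where $r_k\downarrow0$ as fast as we like. Every line through the origin of the covariate plane gives a rigid vector. Any other line does so only if it contains two pool points. Hence the intercept falls under Theorem 4(a) and both slopes fall under Theorem 4(b), although the pool is a single convergent sequence.

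Finally, let $\mathcal X=\{1\}\times[0,1]\times\{0,1\}^{p-2}$. For each binary covariate $x_j$ and all $u\ne u'$ in $(0,1)$, the function $x_2-u-(u'-u)x_j$ is rigid. One continuous covariate therefore places every coefficient, including those of the binary covariates, under Theorem 4(b).

## 5 Conclusion

The cost of adaptive subject selection is a property of the pool. For the MLE it is the entropy of the pool's directions, and the Lai–Wei logarithm is its largest possible order. Fixed-level stopping is valid for all rules exactly when there are finitely many directions. Divergent information suffices for a variable exactly when that variable is involved in countably many rigid directions.

The dimension is fixed throughout, and we have not optimized the constants. The negative results use specially built rules and repeated covariate values, so they do not show that any particular algorithm in use fails. When $\mathcal R$ is uncountable, Theorem 1 gives a sufficient growth condition, but the weakest such condition for methods other than the MLE remains open.

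## Appendix A

The letters $c,C$ denote positive constants that may change between occurrences. In the proof of Theorem 1 they depend only on $p,M,B$. Later they may also depend on the pool and on the bases fixed in the argument.

### A.1 The positive results

**Lemma 1.** *For fixed $h$ and $\delta,z>0$, with probability at least $1-2e^{-z}$,*

$$|h^TS_n(\beta)|\le\delta\,h^TV_nh+z/(8\delta)\quad\text{for all }n.$$

*Proof.* By Hoeffding's lemma, $\exp\{\lambda h^TS_n(\beta)-\lambda^2h^TV_nh/8\}$ is a supermartingale. Apply Ville's maximal inequality with $\lambda=\pm8\delta$. ∎

**Lemma 2.** *Let $\mathcal Y$ span $\mathbb R^p$. Every $\Delta\ne0$ is a sum of at most $p$ terms $t_ih_i$, where $t_i>0$, $h_i$ is rigid for $\mathcal Y$, and*

$$(x^Th_i)(x^T\Delta)\ge t_i(x^Th_i)^2\qquad(x\in\mathcal Y).\tag{3}$$

*A finite $\mathcal Y$ has at most $2|\mathcal Y|^{p-1}$ rigid vectors.*

*Proof.* Let $\mathcal K$ consist of those $h$ for which, at every $x\in\mathcal Y$, the number $x^Th$ is zero or has the same strict sign as $x^T\Delta$. This closed convex cone contains $\Delta$, and it contains no line because $\mathcal Y$ spans. Such a cone is generated by its extreme rays (Rockafellar, 1970, Theorem 18.5). By Carathéodory's theorem, $\Delta=\sum t_ih_i$ with at most $p$ extreme unit vectors $h_i$.

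If $|x^Th'|\le|x^Th_i|$ on $\mathcal Y$, then $h_i\pm h'\in\mathcal K$, so $h'$ is a multiple of $h_i$. Thus $h_i$ is rigid. All products $(x^Th_i)(x^Th_k)$ are nonnegative, which gives (3).

Now let $\mathcal Y$ be finite and $h$ rigid. Any $h'$ orthogonal to $\mathcal Y\cap h^\perp$ has a nonzero multiple that is dominated by $h$ on $\mathcal Y$. Hence $\mathcal Y\cap h^\perp$ spans $h^\perp$, and the count follows. ∎

**Proof of Theorem 1.** For $k\ge1$, choose at most $e^k$ unit vectors that cover $D$ with the smallest possible radius. Add the standard basis and call the resulting set $\mathcal Y_k$. Put $\delta=\mu_*d/(2p)$. By Lemmas 1 and 2 and a union bound, with probability at least $1-\alpha$,

$$|h^TS_n(\beta)|\le\delta\,h^TV_nh+C\{k+\log(1/\alpha)\}/\delta\tag{4}$$

for all $n$, all $k$ and all $h$ rigid for $\mathcal Y_k$. We work on this event.

Fix $n$ satisfying (2), and put $k=1+\lfloor H(\nu_{\max}(n))\rfloor$. The covering radius of $\mathcal Y_k$ is at most $\epsilon=1/\nu_{\max}(n)$. Define $\Psi(\Delta)=S_n(\beta)-S_n(\beta+\Delta)$.

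Let $\|\Delta\|=d$. In Lemma 2 for $\mathcal Y_k$, some $t_i$ is at least $d/p$. For $h=h_i$, the quadratic form

$$x\mapsto(x^Th)(x^T\Delta)-(d/p)(x^Th)^2$$

is nonnegative on $\mathcal Y_k$ and has operator norm at most $2d$. It is therefore at least $-4d\epsilon\|x\|^2$ on $\mathcal X$. The relevant secant slopes of $\mu$ lie in $[\mu_*,1/4]$, so

$$h^T\Psi(\Delta)\ge2\delta\,h^TV_nh-d\epsilon\operatorname{tr}V_n\ge2\delta\,h^TV_nh-dp .$$

By (2) and (4), this exceeds $|h^TS_n(\beta)|$ if $C_0$ is large enough. Consequently the segment from $0$ to $S_n(\beta)$ does not meet $\Psi(\{\|\Delta\|=d\})$.

The derivative of $\Psi$ is positive definite. Hence $\Psi(\{\|\Delta\|<d\})$ is an open set containing $0$, and its boundary lies in the image of the sphere. It must contain the whole segment. So $\Psi(\Delta)=S_n(\beta)$ for some $\|\Delta\|<d$, and $\beta+\Delta$ is the MLE. ∎

Theorem 1 gives Theorem 3(a) and the implication (ii)⇒(i) of Theorem 2.

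**Proof of Theorem 4(a).** Enumerate the pairs $(h,i)\in\mathcal R_q\times\mathbb N$, and choose $z_{h,i}>0$ with $\sum2e^{-z_{h,i}}\le\alpha$. Let $\mathcal C_n$ be the set of $b$ with $\|b\|\le B$ such that

$$|h^TS_t(b)|\le h^TV_th/i+i\,z_{h,i}/8\tag{5}$$

for all $t\le n$ and the first $n$ pairs. These sets are compact and decreasing. Let $\mathcal I_n$ be the convex hull of $q^T\mathcal C_n$. By Lemma 1, $\beta\in\bigcap_n\mathcal C_n$ with probability at least $1-\alpha$.

Suppose that this holds and that $I_n(q)\to\infty$. Let $\|b\|\le B$ and $q^Tb\ne q^T\beta$. Applying Lemma 2 to $\mathcal X$ and $b-\beta$, we find $h\in\mathcal R_q$ and $t>0$ with

$$h^TS_n(\beta)-h^TS_n(b)\ge\mu_*t\,h^TV_nh .$$

Moreover $h^TV_nh\ge(q^Th)^2I_n(q)\to\infty$. For $i>2/(\mu_*t)$, the point $b$ therefore eventually violates (5). Thus $q^Tb=q^T\beta$ on $\bigcap_n\mathcal C_n$, and by compactness the length of $\mathcal I_n$ tends to zero.

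Now construct intervals $\mathcal I_n^{(k)}$ with $\alpha=2^{-k}$. Almost surely the preceding conclusions hold for all large $k$. Let $k_n$ be the largest $k\le n$ for which $\mathcal I_n^{(k)}$ is nonempty and has length at most $1/k$. Almost surely on $\{I_n(q)\to\infty\}$, we have $k_n\to\infty$, and $\mathcal I_n^{(k_n)}$ eventually contains $q^T\beta$. Use its midpoint as the estimate, and accept $q^T\beta=0$ when it contains zero. ∎

### A.2 Necessity of the entropy condition

Fix a basis $x^{(1)},\dots,x^{(p)}$ in $\mathcal X$. Let $f_1,\dots,f_p$ be the dual basis, multiplied by a common factor so that $|x^Tf_i|\le1$ on $\mathcal X$. For $i\ne j$ put

$$U_{ij}=\Big\{\frac{x^Tf_j}{x^Tf_i}:\ x\in\mathcal X,\ |x^Tf_i|=\max_k|x^Tf_k|>0\Big\}\subset[-1,1].$$

Given the maximizing index $i$, the direction of $x$ is, up to sign, a Lipschitz function of its $p-1$ ratios. Hence for every $t$, some $U_{ij}$ contains a $(c/t)$-separated set $U$ with

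$$\log|U|\ge cH(t)-C.\tag{6}$$

For each $u\in U$, fix a pool point $x^u$ that realizes it in the definition of $U_{ij}$. Put $s_u=(x^u)^Tf_i$ and $h_u=f_j-uf_i$. Then

$$c\|x^u\|\le|s_u|\le1,\qquad c\le\|h_u\|\le C,\qquad (x^{u_0})^Th_u=s_{u_0}(u_0-u).$$

**Lemma 3.** *Let $\beta=0$, and suppose that $\ell=\log|U|$ is large enough. There is a rule of bounded length, with $\sum\|x_n\|^2\le Ct^2\ell$, that outputs $u^*\in U$ such that*

$$Q=\sum_n(x_n^Th_{u^*})^2,\qquad G=\sum_n(x_n^Th_{u^*})(2y_n-1)$$

*satisfy $Q\le C\ell$ always and $P(G\ge c\ell)\ge c$.*

*Proof.* A *block* at $u_0$ of scale $g\le2$ consists of $\lceil(s_{u_0}g)^{-2}\rceil$ labels at $x^{u_0}$. Its sum $Y=s_{u_0}\sum(2y_n-1)$ is symmetric, has variance in $[g^{-2},5g^{-2}]$, and satisfies $EY^4\le3(EY^2)^2$. By the Paley–Zygmund inequality, each of the events $\{\pm gY\ge1/2\}$ has probability at least $1/11$. The block contributes $(u_0-u^*)Y$ to $G$.

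The rule maintains a nonempty set $U'\subset U$ and a real number $m\le|U'|$, starting from $U$ and $|U|$. When $m<3$, it outputs any $u^*\in U'$. Otherwise let $u_0\in U'$ be a median, so that each side of $u_0$ holds at least $m/4$ points. Divide each side into *shells* $\{g\le|u-u_0|<2g\}$, where the scale $g$ is a power of two. Since $\sum J^{-2}<2$, each side has, for some integer $J\ge1$, at least $J$ shells with at least $m/(8J^2)$ points each. Let $J_0$ be a large absolute constant.

*Case 1: $J<J_0$ on both sides.* Choose one such shell on each side, and take one block at $u_0$ at the larger of the two scales. Replace $U'$ by a chosen shell on which $(u_0-u)Y\ge0$. Whatever $u^*$ is chosen later, this step contributes at most $20$ to $Q$. Its contribution to $G$ is nonnegative, and is at least $1/2$ with probability at least $1/11$. Set $J=J_0$.

*Case 2: $J\ge J_0$ on some side.* By symmetry, suppose that this side is $u<u_0$. Let the scales of its $J$ shells be $g_1>\dots>g_J$, and put $\tau=\lfloor(\log J)/3\rfloor$. For $l=1,2,\dots$, take a group of $\tau$ blocks at $u_0$ of scale $g_l$. Call the group *good* if all its blocks have $g_lY\ge1/2$. Stop at the first good group, or after group $J$. If the last group has index $L$, replace $U'$ by shell $L$.

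A group is good with probability between $11^{-\tau}\ge J^{-0.8}$ and $1/2$. Hence the last group is good with probability at least $1/2$. Let $Y_l$ be the sum of group $l$. Since $g_L\le u_0-u^*<2g_L$, the contribution to $G$ is at least

$$\frac\tau2\,\mathbf 1\{\text{group }L\text{ is good}\}-2g_L\sum_{l\le L,\ l\text{ not good}}|Y_l| .$$

The groups are independent, $E(|Y_l|\mid l\text{ not good})\le2\sqrt{5\tau}/g_l$, and $\sum_{l\le L}g_L/g_l\le2$. So this lower bound has mean at least $\tau/4-8\sqrt{5\tau}$, which exceeds $\tau/8$ when $J_0$ is large. The contribution to $Q$ is at most $20\tau\sum_{l\le L}(g_L/g_l)^2\le27\tau$.

In either case, replace $m$ by $m/(8J^2)$ and repeat. Each step contributes at least $c\log(8J^2)$ to $G$ in conditional mean, and at most $C\log(8J^2)$ to $Q$. All scales are at least $c/t$, so it contributes at most $Ct^2\log(8J^2)$ to $\sum\|x_n\|^2$. Since $J\le\max(|U|,J_0)$, the sum of $\log(8J^2)$ over all steps lies between $\ell-\log3$ and $C\ell$. This proves the two deterministic bounds and gives $EG\ge c\ell$.

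Lemma 1 with $\delta=1$, a union bound over $U$, and $Q\le C\ell$ give $EG^2\le C\ell^2$. Therefore $P(G\ge EG/2)\ge(EG)^2/(4EG^2)\ge c$. ∎

**Proof of Theorem 2, (i)⇒(ii).** Suppose that (ii) fails. By (6), there are $t_r\to\infty$ and separated sets $U_r$, in one fixed $U_{ij}$, such that $\ell_r=\log|U_r|$ satisfies $\ell_r/\varphi(t_r)\to\infty$. Note that $\ell_r=O(\log t_r)$. Put $A_r=t_r^3$ and take $\beta=0$. Phase $r$ of the rule has three parts.

1. Cycle $\lceil\ell_r\rceil$ times through $x^{(1)},\dots,x^{(p)}$.
2. Run Lemma 3 on $U_r$, and put $h=h_{u^*}$.
3. For $x=x^{u^*}$ and for each $x=x^{(k)}$ with $k\ne i,j$, take $\lceil A_r^4/\|x\|^2\rceil$ labels at $x$.

Every phase has bounded length. By passing to a subsequence, we may assume that the earlier phases use at most $\sqrt{\ell_r}$ labels in total, and that $\operatorname{tr}V\le A_r$ before part 3.

We first check the growth condition. In parts 2 and 3, $\nu_{\min}\ge c\ell_r$ and $\varphi(\nu_{\max})\le\varphi(Ct_r^{12})\le C\varphi(t_r)$. After $k$ cycles of part 1,

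$$\nu_{\min}\ge c(\ell_{r-1}+k),\qquad \varphi(\nu_{\max})\le C\{\varphi(t_{r-1})+\varphi(k+1)\}.$$

The assumption on $\varphi$ implies that it grows at most like a power of the logarithm. Hence $\varphi(\nu_{\max})=o(\nu_{\min})$ on every path.

Let $n$ be the end of phase $r$. The points in part 3 are orthogonal to $h$. By Lemma 3 and Chebyshev's inequality, for large $r$ the following hold with conditional probability at least $c$ given the earlier phases:

$$h^TS_n(0)\ge c\ell_r,\qquad h^TV_nh\le C\ell_r,\qquad\|S_n(0)\|\le CA_r^2.\tag{7}$$

Suppose that (7) holds and that the MLE $b$ exists with $\|b\|\le\delta\le1$. Let $b'$ be its orthogonal projection on $h^\perp$. The directions in part 3 form a uniformly well-conditioned basis of $h^\perp$, because $|(x^{u^*})^Tf_i|\ge c\|x^{u^*}\|$ while $(x^{(k)})^Tf_i=0$. The likelihood equation gives

$$cA_r^4\|b'\|^2\le\mu_*b^TV_nb\le b^TS_n(0)\le CA_r^2,$$

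so $\|b'\|\le C/A_r$. It also gives

$$h^TS_n(0)\le\frac14\sum_{t\le n}|x_t^Th|\,|x_t^Tb|\le C\delta\,h^TV_nh+CA_r\|b'\|\le C\delta\ell_r+C,$$

since part 3 contributes nothing to the sum. This contradicts (7) for a small fixed $\delta$ and all large $r$.

By the conditional Borel–Cantelli lemma, almost surely there are infinitely many $n$ at which the MLE does not exist or has norm above $\delta$. So (i) fails. ∎

### A.3 Reduction to a plane

For a subspace $E$, let $P_E$ be the orthogonal projection on $E$, and let $D(E)$ be the closure of

$$\{\pm P_Ex/\|P_Ex\|:x\in\mathcal X,\ P_Ex\ne0\}.$$

This set spans $E$. Define *admissible* subspaces recursively: $\mathbb R^p$ is admissible, and if $E$ is admissible and $v\in D(E)$, then so is $E\cap v^\perp$.

If $E'\subset E$, $v\in D(E)$ and $P_{E'}v\ne0$, then $P_{E'}v/\|P_{E'}v\|\in D(E')$ by continuity. Now let $E$ be admissible, let $v_1,\dots,v_r\in D(E)$ be a basis of $E$, and let $f_1,\dots,f_r\in E$ be its dual basis. Imposing orthogonality to the other $v_l$ one at a time shows that each plane $\operatorname{span}(f_k,f_j)$ is admissible.

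**Lemma 4.** *If $\mathcal R_q$ is uncountable, there is an admissible plane $E$, not orthogonal to $q$, for which $D(E)$ is uncountable.*

*Proof.* Suppose that there is no such plane. We show by induction on the dimension that $\mathcal R_q\cap E$ is countable for every admissible $E$. This is clear if $\dim E\le1$ or $E\perp q$. Otherwise take dual bases as above, and put $A_k=\{v\in D(E):v^Tf_k\ne0\}$. For every choice of basis,

$$q^Tf_k\ne0\quad\Longrightarrow\quad A_k\text{ is countable}.\tag{8}$$

Indeed, each $D(\operatorname{span}(f_k,f_j))$ is then countable. So each ratio $v^Tf_j/v^Tf_k$ takes countably many values on $A_k$, and these ratios determine $v$ up to sign.

Fix $k$ with $q^Tf_k\ne0$. We claim that the closure $\bar A_k$ is countable. If not, $\bar A_k\cap A_j$ is uncountable for some $j$, and $q^Tf_j=0$ by (8). Since $A_j$ is relatively open, there is $v'\in A_k\cap A_j$. Replace $v_k$ by $v'$ in the basis. The new $j$th dual vector is

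$$f_j'=f_j-\frac{v'^Tf_j}{v'^Tf_k}\,f_k .$$

It satisfies $q^Tf_j'\ne0$, and $v^Tf_j'\ne0$ for all $v$ in the uncountable set $A_j\setminus A_k$. This contradicts (8) and proves the claim.

Let $h\in\mathcal R_q\cap E$ not be a multiple of $f_k$. By rigidity, there are $x_n\in\mathcal X$ with $|x_n^Tf_k|>n|x_n^Th|$. Any limit point $v$ of $P_Ex_n/\|P_Ex_n\|$ lies in $\bar A_k$ and is orthogonal to $h$. So $h$ lies in one of the countably many smaller admissible subspaces $E\cap v^\perp$ with $v\in\bar A_k$. The induction hypothesis completes the proof. ∎

The next lemma supplies information transverse to an admissible subspace while revealing almost nothing about a parameter inside it.

**Lemma 5.** *Let $E$ be admissible and $T,\delta>0$. There is a finite list of pool points whose matrix $\Gamma=\sum xx^T$ satisfies*

$$h^T\Gamma h\le\delta\|h\|^2\quad(h\in E),\qquad h^T\Gamma h\ge T\|h-P_Eh\|^2-\delta\|h\|^2\quad(h\in\mathbb R^p).$$

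*Proof.* The empty list works for $\mathbb R^p$. Suppose that the claim holds for $E$, and let $E'=E\cap v^\perp$ with $v\in D(E)$. Choose $x\in\mathcal X$ with $P_Ex=t(v+z)$, where $0<|t|\le M$ and $(3T+M^2)\|z\|^2\le\delta/2$. Repeat it $n$ times, with $3T\le nt^2\le3T+M^2$. From

$$x^Th=t\,v^Th+t\,z^Th+x^T(h-P_Eh)$$

we obtain $n(x^Th)^2\le\delta\|h\|^2/2$ on $E'$. For all $h$, we obtain

$$n(x^Th)^2\ge T(v^Th)^2-\delta\|h\|^2/2-nM^2\|h-P_Eh\|^2 .$$

Append a list for $E$ with parameters $T+nM^2$ and $\delta/2$. The claim follows because $\|h-P_{E'}h\|^2=\|h-P_Eh\|^2+(v^Th)^2$. ∎

### A.4 A rule that defeats every method

Fix an admissible plane $E$ with basis $f,w$. For $x^Tf\ne0$, put $s(x)=x^Tf$ and $u(x)=x^Tw/x^Tf$. Let $K$ be a compact subset of the closure of $\{u(x):x\in\mathcal X,\ x^Tf\neq0\}$. We consider the parameters $\beta=af+\theta w$ with $\theta\in\{0,1\}$, for which

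$$x^T\beta=s(x)\{a+\theta u(x)\}.$$

A *scheme* consists of a random variable $a$ with finitely many values, a deterministic rule of bounded length, and a function $\kappa$ from its data record $\mathcal D$ to $K$. Put $m=a+\theta\kappa(\mathcal D)$. The *defect* of the scheme is the total variation distance between the laws of $(\mathcal D,m)$ under $\theta=0$ and under $\theta=1$.

**Lemma 6.** *Suppose that every value of $\kappa$ in a scheme is an accumulation point of $K$. Let $R\ge1$ and $\eta>0$. There is a new scheme such that its rule extends the old rule, $a$ changes by at most $\eta$, the defect increases by at most $\eta$, and $\nu_{\min}\ge R$ at the end of every record.*

*Proof.* We call an error *negligible* if the choice being made at that point can make it smaller than any prescribed number. The number of steps will be fixed in advance, so the sum of these errors is negligible too.

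Bernoulli laws with logits $z,z'$ have Kullback–Leibler divergence at most $(z-z')^2/8$. Suppose that a bound on $ns(x)^2$ is fixed, and that $x$ is then chosen with $u(x)$ close enough to $\kappa$. Up to a negligible error in total variation, $n$ labels at $x$ have logit $s(x)m$. We call this *labeling at $\kappa$*. These idealized labels are generated from $(\mathcal D,m)$ in the same way under both values of $\theta$. Hence labeling at $\kappa$ increases the defect negligibly.

Let $R'$ be a large constant multiple of $R$, and let $J\ge12/\eta$ be an integer. Define

$$\pi(i)\propto\exp(R'i^2/2)\quad(1\le i\le J),\qquad \rho=\tfrac12\min_{i\le J}P\big(|N(R'i,R')|\le1/J\big)>0 .$$

Choose an integer $A$ with $(1-\rho)^A\le\eta/4$. For each original value $k$ of $\kappa$ in turn, we make $A$ *attempts*. A record is *active* if its original value of $\kappa$ is $k$ and no attempt on it has yet succeeded. Only active records receive new labels. An attempt has three steps.

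*Step 1.* Label at $\kappa$ long enough to obtain an estimate $\hat m$, among the finitely many possible values of $m$, with negligible probability that $\hat m\ne m$. By Hoeffding's inequality, the required size of $ns(x)^2$ does not depend on $x$.

*Step 2.* Choose a small $\gamma$ with $0<|\gamma|\le1$ and $k+\gamma\in K$. Change the prior by replacing $a$ with $a+\gamma\xi$, where $\xi\sim\pi$ is independent of $a$. For the rest of this attempt, $m$ keeps its meaning in terms of the old $a$ and the old $\kappa$. The number of labels so far is bounded. So, up to a negligible error, the law of $(\mathcal D,m)$ is unchanged and $\xi$ is independent of it.

*Step 3.* Label at $\kappa=k$, using a point $x$ with $|u(x)-k|\le|\gamma|/4$. With $s=s(x)$, take

$$n=\Big\lceil\frac{R'}{\mu'(s\hat m)s^2\gamma^2}\Big\rceil$$

labels. The quantity $ns^2$ is bounded independently of $x$, and the idealized logit is $s(m+\gamma\xi)$. Put $Z=s\gamma\sum\{y_t-\mu(s\hat m)\}$, where the sum is over these labels. If $|Z|\le1/J$, declare success and change $\kappa$ to $k+\gamma$.

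We analyze the idealized attempt on the event $\hat m=m$. The following limits are as $\gamma\to0$, and they are uniform in $0<|s|\le M\|f\|$ and in the finitely many values of $m$.

Given $\xi=i$, the Berry–Esseen theorem shows that $Z$ converges in law to $N(R'i,R')$. An active record therefore succeeds with probability at least $\rho$. By Taylor's formula, the log likelihood ratio of logit $s(m+\gamma i)$ against logit $sm$ is

$$iZ-R'i^2/2+o(1),$$

with a non-random remainder. The prior $\pi$ cancels the quadratic term. Given the record and $m$, the law of $\xi$ is thus proportional to $\exp\{iZ+o(1)\}$.

The total variation distance between a monotone probability vector and its shift by one equals its largest entry. For the vector proportional to $e^{iZ}$ with $|Z|\le1/J$, that entry is at most $e/J$. So on success, the conditional laws of $\xi$ and $\xi+1$ are within $3/J$ of each other.

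The new record and $m+\gamma\xi$ are generated from the old $(\mathcal D,m)$ in the same way under both values of $\theta$. The new value of $a+\theta\kappa$ is

$$m+\gamma\xi+\theta\gamma\,\mathbf 1\{\text{success}\}.$$

The attempt therefore increases the defect by at most $(3/J)P_{\theta=1}(\text{success})$, plus a negligible error. Each record succeeds at most once, so all attempts together cost at most $3/J\le\eta/4$, plus a negligible error. The probability of no success is at most $\eta/4$, plus a negligible error. We choose the numbers $\gamma$ small enough that $\sum J|\gamma|\le\eta$.

It remains to secure the information. On a record with no success, cycle through a basis in $\mathcal X$ until $\nu_{\min}\ge R$. This increases the defect by at most the probability of such records under $\theta=1$.

On a successful record, label at the new $\kappa=k+\gamma$. Use a point $x'$ with $|u(x')-\kappa|\le|\gamma|/4$, and take $\lceil R'/(s(x')\gamma)^2\rceil$ labels. Together with Step 3, this gives, for $h=a_1f+a_2w$,

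$$h^TVh\ge\frac{R'}{\gamma^2}\big[\{a_1+a_2u(x)\}^2+\{a_1+a_2u(x')\}^2\big]\ge cR'\|h\|^2 .$$

Here we used that $u(x)$ is bounded and $|u(x)-u(x')|\ge|\gamma|/2$; the constant depends only on $f,w,K$. For general $h$ it follows that

$$h^TVh\ge\tfrac12cR'\|P_Eh\|^2-\|V\|\,\|h-P_Eh\|^2 .$$

Append a list from Lemma 5 with $T=\|V\|+cR'$ and small $\delta$. Then $\nu_{\min}\ge cR'/2-\delta\ge R$. Since $\beta\in E$, the appended labels are independent fair coins up to a negligible error. The total increase of the defect is at most $\eta$. ∎

**Proof of Theorem 3(b).** If $D$ is infinite, some set $U_{ij}$ of Section A.2 is infinite. Take $f=f_i$, $w=f_j$ and $K=\overline{U_{ij}}$. The plane spanned by $f$ and $w$ is admissible.

Subtracting a multiple of $f$ from $w$ translates $K$, and rescaling $w$ rescales $K$. We may thus assume that $0$ is an accumulation point of $K$ and that $\|w\|\le B/3$. Start with the scheme that has no labels, $\kappa=0$, and a constant $a=a_0\ne0$ with $\|a_0f\|\le B/3$. Its defect is zero.

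Apply Lemma 6 once, with $\eta$ small enough that all parameters have norm at most $B$. The resulting rule reaches level $R$ within a bounded time, and its two mixture laws are within $\eta$. Let $d$ be one third of the distance from $w$ to the line spanned by $f$. Any estimate within $d$ of $\beta$ identifies $\theta$. Its error probabilities under the two priors must therefore sum to at least $1-\eta$. ∎

**Proof of Theorem 4(b).** Take the plane $E$ of Lemma 4, with a basis satisfying $q^Tf=0\ne q^Tw$. Since $D(E)$ is uncountable, so is the closure of the set of ratios $u(x)$. By the Cantor–Bendixson theorem, this closure contains a nonempty compact set $K$ without isolated points.

As in the preceding proof, arrange that $0\in K$ and $\|w\|\le B/3$, and start with the empty scheme with $a=a_0$. Put $\beta^0=a_0f$ and $\beta^1=a_0f+w$.

Every point of $K$ is an accumulation point, so Lemma 6 can be applied repeatedly. At the $r$th application use $R=r$ and a tolerance $\eta_r$, and call the resulting random variable $a_r$. Choose the tolerances successively so that

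$$(1+\|f\|)\sum_r\eta_r\le\min(\eta,B/3),$$

and so that changing $a$ by at most $\sum_{i>r}\eta_i$ changes the law of the $r$th record by at most $1/r$ in total variation. This is possible because each record has bounded length.

The rules extend one another. They define a single deterministic rule with $\nu_{\min}\to\infty$ along every label sequence. Let $a_\infty=\lim a_r$, and let $\pi_\theta$ be the law of $a_\infty f+\theta w$. These priors have the required supports.

Under $\pi_0$ and $\pi_1$, the laws of the $r$th record are within $\eta+2/r$. The $\sigma$-fields of the records increase to that of the whole data sequence, so the two full mixtures are within $\eta$. By dominated convergence, a test or estimate consistent at every $\beta$ would distinguish these mixtures with vanishing error. This is impossible when $\eta<1$. ∎
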